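# The Exact Mutual Information and CMI of the Last Iterate of Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic generalization bounds are expressed through the mutual information (MI) or conditional mutual information (CMI) of the trained hypothesis. We determine the limits of these quantities for gradient descent on non-convex networks. The features are Gaussian with dimension proportional to the sample size, the width is fixed, and the first layer is trained for a fixed number of steps. The result holds for the last iterate or any other set of released iterates. It covers every hold-out ratio and every fixed number of blocks in the partitioned leave-$m$-out setting of Lu, Frey, Kuijper and Zhu. With two or more blocks, the injected noise may vanish polynomially. The limit is given by an explicit finite-dimensional Hamilton–Jacobi equation, whose Hamiltonian and initial condition need not be convex. We identify the relevant solution through monotonicity in the Loewner order.

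## I. Introduction

The generalization error of a learning algorithm is controlled by the information that its output carries about the training data. The first bounds of this kind use the MI between the hypothesis and the training set [2], [3]. Later bounds use individual samples [4], or the CMI between the hypothesis and the selection of the training set from a supersample [5]. Lu, Frey, Kuijper and Zhu [1] placed many of these bounds in one family, indexed by the number $m$ of held-out samples and the number $k$ of blocks. They compare its members on one-dimensional mean estimation problems, and they regard the search for the best $(m,k)$ as intractable.

The underlying difficulty is that the information quantities are not known for the algorithms of main interest. For noisy gradient descent, the usual approach reveals every iterate and adds up the information of the steps [6], [7]. The learner, however, returns only the last iterate. Its density is an integral over all training trajectories and, in the case of CMI, over all possible training sets as well.

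We evaluate these integrals in the proportional regime. The contributions are as follows.

- We find the limits of the MI and of the partitioned leave-$m$-out CMI of the last iterate (Theorem 2). No convexity, small step size or convergence of training is assumed.
- We express the limits through an explicit potential evaluated at its critical points (Proposition 1). When the whole trajectory is released, we obtain a variational formula (Corollary 1).
- We find the limit of the singly conditioned CMI of [1], and the leading correction caused by conditioning on a block (Corollary 2).
- We prove a comparison principle for Hamilton–Jacobi equations that uses order preservation in place of convexity (Lemma 3). This step allows intermediate iterates to remain hidden.

Section II formulates the problem, and Section III reviews related results. Sections IV and V state the results, and Section VI concludes. All proofs are in the appendices.

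## II. Preliminaries

### A. Notations

Information is measured in nats, and $\Phi(x):=x\log x$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\langle A,B\rangle:=\operatorname{tr}(A^\top B)$. A map between symmetric matrices is *monotone* if it preserves the Loewner order $\preceq$. A function with monotone gradient is convex along every semidefinite direction, but need not be convex. The constant $C$ does not depend on $n$ and may change from line to line.

### B. Problem Formulation

A sample is $Z=(x,y)$ with $x\sim\mathcal N(0,I_d)$. The label $y$ is a vector with finite second moment. It depends on $x$ only through $s=\Theta^\top x$, where $\Theta\in\mathbb R^{d\times p_0}$ has orthonormal columns. The law of $(s,y)$ is fixed. The learner receives $n$ i.i.d. samples, and $\overline{\mathrm{gen}}$ denotes its expected population risk minus its expected empirical risk.

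**Definition 1 (First-Order Learner).** For $j=1,\dots,K$, the learner computes

$$A_j=\frac1n\sum_{i=1}^n g_j(x_i^\top A_1,\dots,x_i^\top A_{j-1},y_i)\,x_i+\frac{\sigma_{j,n}}{\sqrt n}\,\xi_j, \tag{1}$$

where the $\xi_j\sim\mathcal N(0,I_d)$ are independent. It outputs $W=\mathbf Ac$, where $\mathbf A=(A_1,\dots,A_K)$ and $c\in\mathbb R^{K\times p}$ has rank $p$.

**Example 1 (Gradient Descent on a Network).** Let $\phi(W^\top x,y)$ be the training loss of a network with $p$ first-layer neurons and fixed upper layers. Starting from Gaussian weights, run $b$ steps of

$$W_{\tau+1}=W_\tau-\frac\eta n\sum_{i=1}^n x_i\,\nabla\phi(W_\tau^\top x_i,y_i)^\top+\text{Gaussian noise}.$$

This has the form (1) with $K=p(b+1)$, where the first $p$ functions $g_j$ vanish. The matrix $c$ can select the last iterate, an average, or several checkpoints. Momentum and weight decay are covered in the same way.

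The following recursion describes one training sample when $d/n\to\delta$ and $\sigma_{j,n}\to\sigma_j$.

**Definition 2 (Limiting Training Sample).** Let $\zeta\sim\mathcal N(0,I_K)$ be independent of $(s,y)$, and set

$$G_j=g_j(u_1,\dots,u_{j-1},y),\qquad \Sigma=\mathbb E[GG^\top]+\operatorname{diag}(\sigma_j^2)=\mathsf L\mathsf L^\top,$$

$$h=\sqrt\delta\,\mathsf L^{-1}G,\qquad r=\zeta+h,\qquad \mathsf B=\mathbb E[\zeta G^\top]+\sqrt\delta\,\mathsf L^\top,\qquad u=\mathbb E[Gs^\top]s+\mathsf B^\top r.$$

Here $\mathsf L$ is the lower triangular Cholesky factor. The matrix $\mathsf B$ is upper triangular, and the equations determine the coordinates $j=1,\dots,K$ in turn.

**Assumption 1.** The objects $K,p,c,g_j$ are fixed, and $d/n\to\delta\in(0,\infty)$. Each $g_j$ is bounded and has bounded continuous derivatives of orders one and two. The noise levels satisfy $\sigma_{j,n}\to\sigma_j\in[0,\infty)$ and $\sigma_{j,n}\ge n^{-C_0}$ for some $C_0$. The matrix $\Sigma$ is invertible.

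The last condition is automatic when all $\sigma_j>0$. The smoothness condition holds, for instance, for tanh networks with the logistic loss.

We regard $h$ as a function of $(s,y,r)$. Since $h_j$ involves only $r_1,\dots,r_{j-1}$, the density of $r$ given $(s,y)$, relative to $\mathcal N(0,I_K)$, is

$$\exp\big(\langle h,r\rangle-\tfrac12|h|^2\big). \tag{2}$$

Let $\mathsf O$ be an orthogonal matrix whose first $p$ columns are $\mathsf Bc(c^\top\mathsf B^\top\mathsf Bc)^{-1/2}$. Unless stated otherwise, $r$ and $h$ now stand for $\mathsf O^\top r$ and $\mathsf O^\top h$. Write $r=(r',r'')\in\mathbb R^p\times\mathbb R^{K'}$, where $K'=K-p$.

The statistic $\Xi=(s,y,r')$ is equivalent to $s$, $y$ and the pre-activations of the released weights. Its law is denoted by $P_1$. We write $P_0$ for its law on a test sample, for which $r'$ is an independent standard Gaussian vector. Finally, let $\nu:=\mathbb E[hh^\top]$. Then $\nu\preceq\delta I$, with strict inequality if all $\sigma_j>0$.

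## III. Review of Related Results

### A. CMI-Based Bounds

**Definition 3 (Partitioned Leave-$m$-Out Setting [1]).** Split $n+m$ i.i.d. supersamples into $k$ equal blocks $\hat Z^{(i)}$, where $k$ divides $n$ and $m$. In each block, an independent uniform subset $U^{(i)}$ of size $n/k$ selects the training samples $Z^{(i)}$. Let $T_j$ indicate that the supersample $\hat Z_j$ is selected.

**Theorem 1 ([1, Theorems 7 and 9]).** For a loss with values in $[0,1]$,

$$\overline{\mathrm{gen}}\le\frac1k\sum_{i=1}^k\sqrt{\frac{C^k_{n,m}\,k(n+m)}{2nm}\,I(W;U^{(i)}|\hat Z^{(i)})},\qquad \overline{\mathrm{gen}}\le\sum_{j=1}^{n+m}\sqrt{\frac{I(W;T_j|\hat Z_j)}{2nm}}. \tag{3}$$

Here $C^k_{n,m}=\frac{n+m}{n+m-k}\cdot\frac{nm}{nm-k\min(n,m)}$ when $\min(n,m)>k$.

We also use the chain-rule identity from [1, Appendix B]:

$$I(W;U^{(i)}|\hat Z^{(i)})=I(W;Z^{(i)})-I(W;\hat Z^{(i)}). \tag{4}$$

### B. Iterative Algorithms and Exact Asymptotics

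Besides the stepwise bounds [6], [7], there are time-independent upper bounds for Langevin dynamics under dissipativity [8]. For the Gibbs algorithm, the generalization error is exactly a multiple of a symmetrized KL information [9]. In the proportional regime, [10] characterizes single-sample black-box membership inference for logistic regression, and [11] computes the errors of private learners. These works do not determine the MI or CMI of a last iterate.

Definition 2 is a form of the known state evolution for first-order methods [13], [14]. We derive it by the Gaussian conditioning method of [12]. State evolution describes empirical averages, and by itself does not determine entropies.

Exact MI formulas are known for random linear and generalized linear models [15], [16]. Our proof builds on adaptive interpolation [17] and on Mourrat's Hamilton–Jacobi approach [18]. The closest selection principle known to us is that of Chen, Mourrat and Xia [19], which requires a convex free energy. Hidden iterates destroy this convexity. The linearization in Lemma 3 is classical [20, §3.3.3], and we combine it with an order-preserving flow. Lemma 1 is the standard calculus of the Föllmer drift [21]. The transfer of entropies through a coupling follows an idea of [22].

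## IV. An Exact Formula for the MI and CMI

### A. The General Formula

We use symmetric matrices of size $K'+K$, with diagonal blocks indexed by $1$ and $2$. Set

$$J:=\operatorname{diag}(I_{K'},-I_K),\qquad \mathcal Q_\kappa:=\{Q:0\preceq Q\preceq\operatorname{diag}(I_{K'},\kappa I_K)\}.$$

**Definition 4 (Hamiltonian).** For $Q\in\mathcal Q_\kappa$, take independent variables $\Xi\sim P_0$, $\omega\sim\mathcal N(0,Q)$ and $\omega'\sim\mathcal N(0,\operatorname{diag}(I,\kappa I)-Q)$. Put $(r'',z)=\omega+\omega'$ and $h=h(s,y,r)$. For $\theta\in(0,1]$, define

$$\lambda_Q(\Xi,\omega):=\mathbb E\Big[e^{\langle h,r+z\rangle-\frac{1+\kappa}2|h|^2}\,\Big|\,\Xi,\omega\Big],\qquad \psi_\theta(Q):=\frac1\theta\,\mathbb E\,\Phi(1-\theta+\theta\lambda_Q). \tag{5}$$

These functions do not depend on $\kappa$, because additional variance in $z$ integrates out. Let

$$\Omega_\epsilon:=\{(t,S):t\ge0,\ S\succeq0,\ S_{22}+t\nu\preceq(1-\epsilon)I\},\qquad\Omega:=\bigcup_{\epsilon>0}\Omega_\epsilon .$$

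**Definition 5 (Monotone Solution).** A function $F:\Omega\to\mathbb R$ is a monotone solution of

$$\partial_tF=\psi_\theta(2\nabla_SF) \tag{6}$$

if the following conditions hold.

1. On each $\Omega_\epsilon$, the function $F$ is Lipschitz and $2\nabla_SF\in\mathcal Q_\kappa$ for some $\kappa$.
2. For each $t$, the map $\nabla_SF(t,\cdot)$ is monotone on the interior points where it exists.
3. Equation (6) holds almost everywhere.

**Theorem 2 (Exact MI and CMI).** Let Assumption 1 hold. For each $\theta\in(0,1]$, equation (6) has exactly one monotone solution $F_\theta$ with initial value

$$F^0(S)=\tfrac12\operatorname{tr}(JS)-\tfrac12\log\det(I+JS). \tag{7}$$

Fix $k$, and suppose that $k\ge2$ or that all $\sigma_j>0$. Put $t_*=1/(k\delta)$. If $n/(n+m)\to\theta\in(0,1)$, then for every block $i$,

$$\frac1d\,I(W;Z^{(i)})\to F_1(t_*,0),\qquad \frac1d\,I(W;U^{(i)}|\hat Z^{(i)})\to F_1(t_*,0)-F_\theta(t_*,0). \tag{8}$$

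The proof is given in Appendix B. For $k=1$, the first limit is that of the MI in the bound of Xu and Raginsky. The first bound in (3) converges to

$$\sqrt{\frac{F_1(t_*,0)-F_\theta(t_*,0)}{2(1-\theta)\,t_*}}.$$

Thus comparing hold-out ratios and block numbers becomes a finite-dimensional problem. The number of blocks enters as the time variable, and the hold-out ratio enters through the Hamiltonian.

The two signs in $J$ have different origins. Training samples are correlated with the hidden iterates, which adds variance to the data matrix in a few directions. Their gradient sums are also constrained to produce the trajectory, which removes variance. When both effects are present, $F^0$ is not convex.

**Proposition 1 (Critical-Point Formula).** For every $(t,0)\in\Omega$,

$$F_\theta(t,0)=t\psi_\theta(Q)+\tfrac12\operatorname{tr}(JQ)+\tfrac12\log\det(I-JQ) \tag{9}$$

for some $Q\in\bigcup_\kappa\mathcal Q_\kappa$ satisfying

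$$Q=J-\big(J+2t\nabla\psi_\theta(Q)\big)^{-1}. \tag{10}$$

When (10) has only one solution, (9) gives the limit directly. Otherwise, equation (6) selects the correct value.

### B. Special Cases

**Corollary 1 (Whole Trajectory).** If $p=K$, then

$$F_\theta(t,0)=\max_{Q\succeq0}\Big\{t\psi_\theta(Q)+\tfrac12\log\det(I+Q)-\tfrac12\operatorname{tr}Q\Big\},\qquad F_1(t,0)=-\tfrac12\log\det(I-t\nu).$$

Consider Example 1 under Assumption 1, with vanishing noise in the gradient steps. Then $\nu/\delta$ is a projection of rank $pb$, so for $k\ge2$,

$$\frac1d\,I(\mathbf A;Z^{(i)})\to\frac{pb}2\log\frac k{k-1}.$$

This value depends on neither the loss, the labels nor the step size. In this regime, bounding the MI of a block by revealing the trajectory amounts to counting gradient steps.

**Example 2 (A Gaussian Example).** Let $g_1=1$, $g_2=0$ and $W=A_1+A_2$. Thus $W$ is a noisy sample mean, and $A_1$ is hidden. The vector $h=(h',h'')$ is constant, with $h'^2=\delta/(1+\sigma_1^2+\sigma_2^2)$. For $a=(h'',h)$, we have

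$$\psi_1(Q)=\tfrac12h'^2+\tfrac12a^\top Qa,\qquad a^\top Ja=-h'^2 .$$

Proposition 1 gives

$$F_1(t_*,0)=-\frac12\log\Big(1-\frac1{k(1+\sigma_1^2+\sigma_2^2)}\Big),$$

which agrees with a direct Gaussian calculation.

## V. Conditioning on a Single Supersample

Let $P_\theta=\theta P_1+(1-\theta)P_0$, and define the weighted Jensen–Shannon divergence

$$\mathrm{JS}_\theta:=\theta D_{\rm KL}(P_1\|P_\theta)+(1-\theta)D_{\rm KL}(P_0\|P_\theta).$$

**Corollary 2 (Single Supersample and Many Blocks).** Let Assumption 1 hold, and let $n/(n+m)\to\theta\in(0,1)$. Then

$$I(W;Z_1)\to D_{\rm KL}(P_1\|P_0),\qquad I(W;T_1|\hat Z_1)\to\mathrm{JS}_\theta .$$

Moreover, let $\beta_\theta:=\operatorname{tr}[(J\nabla\psi_\theta(0))^2]$. As $k\to\infty$,

$$\lim_{n\to\infty}\frac1{n+m}\sum_{i=1}^kI(W;U^{(i)}|\hat Z^{(i)})=\mathrm{JS}_\theta+\frac{\theta(\beta_1-\beta_\theta)}{k\delta}+O(k^{-2}).$$

The proof is given in Appendix C. In particular, the limit of the first bound in (3) tends to that of the second as the partition is refined.

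## VI. Conclusions

We have determined the MI and the partitioned leave-$m$-out CMI of the released weights of a first-order learner, including the last iterate of non-convex gradient descent.

The result requires Gaussian features, fixed upper layers, and a fixed width and number of steps. The noise may be polynomially small, but we do not treat exactly zero noise or the leave-one-out regime. When some iterates are hidden, we have not shown that (6) always selects the largest critical value in (9).

## References

[1] Y. Lu, M. Frey, M. Kuijper, and J. Zhu, "On unified and sharpened CMI bounds for generalization errors," arXiv:2605.21056, 2026.

[2] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," AISTATS, 2016.

[3] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," NeurIPS, 2017.

[4] Y. Bu, S. Zou, and V. V. Veeravalli, "Tightening mutual information-based bounds on generalization error," *IEEE J. Sel. Areas Inf. Theory*, 2020.

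[5] T. Steinke and L. Zakynthinou, "Reasoning about generalization via conditional mutual information," COLT, 2020.

[6] A. Pensia, V. Jog, and P.-L. Loh, "Generalization error bounds for noisy, iterative algorithms," ISIT, 2018.

[7] M. Haghifam, J. Negrea, A. Khisti, D. M. Roy, and G. K. Dziugaite, "Sharpened generalization bounds based on conditional mutual information and an application to noisy, iterative algorithms," NeurIPS, 2020.

[8] F. Futami and M. Fujisawa, "Time-independent information-theoretic generalization bounds for SGLD," NeurIPS, 2023.

[9] G. Aminian, Y. Bu, L. Toni, M. Rodrigues, and G. Wornell, "An exact characterization of the generalization error for the Gibbs algorithm," NeurIPS, 2021.

[10] J. Tan, D. LeJeune, B. Mason, H. Javadi, and R. G. Baraniuk, "A blessing of dimensionality in membership inference through regularization," AISTATS, 2023.

[11] C. Dwork, P. Tankala, and L. Zhang, "Differentially private learning beyond the classical dimensionality regime," arXiv:2411.13682, 2024.

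[12] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Comm. Math. Phys.*, 2014.

[13] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," COLT, 2020.

[14] C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala, and L. Zdeborová, "Rigorous dynamical mean-field theory for stochastic gradient descent methods," *SIAM J. Math. Data Sci.*, 2024.

[15] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, 2019.

[16] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *PNAS*, 2019.

[17] J. Barbier and N. Macris, "The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Related Fields*, 2019.

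[18] J.-C. Mourrat, "Hamilton–Jacobi equations for finite-rank matrix inference," *Ann. Appl. Probab.*, 2020.

[19] H.-B. Chen, J.-C. Mourrat, and J. Xia, "Statistical inference of finite-rank tensors," *Ann. Henri Lebesgue*, 2022.

[20] L. C. Evans, *Partial Differential Equations*, 2nd ed., AMS, 2010.

[21] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

[22] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

## Appendix A. Prerequisite Lemmas

Throughout the appendices, $\psi=\psi_\theta$.

**Lemma 1 (Gaussian Calculus).** Under $\mathbb P_0$, let $Y$ have independent $\mathcal N(0,S)$ rows. Let $\mathcal Z(S,Y)>0$ be a likelihood ratio, twice differentiable in $Y$, which may also depend on other independent observations. Suppose that for $\Delta\succeq0$,

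$$\mathcal Z(S,Y)=\mathbb E_{Y'}\,\mathcal Z(S+\Delta,Y+Y'), \tag{11}$$

where $Y'$ has independent $\mathcal N(0,\Delta)$ rows. Put $\mathbb P_*=\mathcal Z\,\mathbb P_0$ and $M=\nabla_Y\log\mathcal Z$. Assume that $M$ and $\nabla_Y^2\log\mathcal Z$ have locally bounded second moments under $\mathbb P_*$. Then:

1. We have $2\nabla_S\mathbb E_*\log\mathcal Z=\mathbb E_*[M^\top M]$, and this map is monotone.
2. The derivative of $\mathbb E_*|M|^2$ in the direction $I$ is $\mathbb E_*|\nabla^2_Y\log\mathcal Z|^2$.

*Proof.* Along $S+\alpha\Delta$, let the rows of $Y$ evolve as Brownian motions with covariance rate $\Delta$. By (11), $\mathcal Z$ and $\nabla_Y\mathcal Z$ are $\mathbb P_0$-martingales. Hence $M$ is a $\mathbb P_*$-martingale. By Girsanov's theorem, $d\tilde Y=dY-M\Delta\,d\alpha$ is Brownian under $\mathbb P_*$, with the same covariance rate. Itô's formula gives

$$d\log\mathcal Z=\langle M,d\tilde Y\rangle+\tfrac12\langle\Delta,M^\top M\rangle\,d\alpha,\qquad dM=(\nabla_Y^2\log\mathcal Z)\,d\tilde Y. \tag{12}$$

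Both claims follow by taking expectations, since semidefinite directions span the symmetric matrices. ∎

**Lemma 2.** On each $\mathcal Q_\kappa$, the map $\nabla\psi$ is Lipschitz, monotone and positive semidefinite. Moreover, $2(\nabla\psi)_{22}\preceq\nu$.

*Proof.* Apply Lemma 1 with the single row $Y=\omega$ and $\mathcal Z=1-\theta+\theta\lambda_Q$. This is the marginal likelihood ratio of a model with hidden variables $T\sim\mathrm{Bern}(\theta)$ and $\omega'$. Its complete log-likelihood ratio is

$$T\big(\langle h,r+z\rangle-\tfrac{1+\kappa}2|h|^2\big).$$

The first two derivatives of this expression in $(r'',z)$ grow at most linearly in $(r,z)$. Their moments are therefore finite, and do not depend on $Q$.

The vector $M$ is the posterior mean of the first derivative. The Hessian of $\log\mathcal Z$ is the posterior covariance of the first derivative plus the posterior mean of the second. Lemma 1 thus shows that $\nabla\psi$ is positive semidefinite and monotone, with bounded derivative in the direction $I$. These properties imply that it is Lipschitz.

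Finally, the derivative in $z$ is $Th$. Jensen's inequality gives $2\theta(\nabla\psi)_{22}\preceq\mathbb E_*[Thh^\top]=\theta\nu$. ∎

**Lemma 3 (Comparison).** If $F$ and $\tilde F$ are monotone solutions of (6), then on $\Omega$,

$$F-\tilde F\ge\inf_{S':\,(0,S')\in\Omega}\,(F-\tilde F)(0,S').$$

In particular, a monotone solution is determined by its initial value.

*Proof.* Fix $(t,S)\in\Omega_{2\epsilon}$, and choose $\kappa$ for both solutions on $\Omega_\epsilon$. For small $\gamma>0$, let $F^\gamma(\tau,S')$ be the average of $F(\tau,S'+E)$ against a smooth density supported in $0\preceq E\preceq\gamma I$. Put $q=2\nabla_SF^\gamma$, and define $\tilde F^\gamma$ and $\tilde q$ likewise.

The maps $q,\tilde q$ are Lipschitz and monotone in $S'$. Every gradient entering the average at $S'$ lies between $q(\tau,S'-\gamma I)$ and $q(\tau,S'+\gamma I)$. Hence, for almost every $\tau$ and for $S'\succeq\gamma I$,

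$$|\partial_\tau F^\gamma-\psi(q)|\le Ce,\qquad e(\tau,S'):=\operatorname{tr}\big[q(\tau,S'+\gamma I)-q(\tau,S'-\gamma I)\big]. \tag{13}$$

Define $\tilde e$ likewise, and set

$$\mathsf b:=2\int_0^1\nabla\psi\big(vq+(1-v)\tilde q\big)\,dv,\qquad\text{so that}\qquad\psi(q)-\psi(\tilde q)=\tfrac12\langle\mathsf b,q-\tilde q\rangle.$$

For $0<\alpha\le3\sqrt\gamma$, solve $\dot S_\alpha(\tau)=-\mathsf b(\tau,S_\alpha(\tau))$ backward from $S_\alpha(t)=S+\alpha I$. By Lemma 2, $\mathsf b$ is bounded, $\mathsf b\succeq0$ and $\mathsf b_{22}\preceq\nu$. The curves therefore remain in $\Omega_{3\epsilon/2}$ and satisfy $S_\alpha(\tau)\succeq S+\alpha I$. Along them,

$$\Big|\frac d{d\tau}(F^\gamma-\tilde F^\gamma)(\tau,S_\alpha(\tau))\Big|\le C(e+\tilde e)(\tau,S_\alpha(\tau)). \tag{14}$$

The field $\mathsf b$ is monotone in $S'$. Thus the difference of two ordered curves can only increase as $\tau$ decreases, which gives

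$$S_{\alpha'}(\tau)-S_\alpha(\tau)\succeq(\alpha'-\alpha)I\qquad(\alpha'>\alpha).$$

The function $f(\alpha)=\operatorname{tr}q(\tau,S_\alpha(\tau))$ is bounded and nondecreasing. The last inequality yields $e(\tau,S_\alpha(\tau))\le f(\alpha+\gamma)-f(\alpha-\gamma)$. Consequently,

$$\frac1{\sqrt\gamma}\int_{\sqrt\gamma}^{2\sqrt\gamma}e(\tau,S_\alpha(\tau))\,d\alpha\le C\sqrt\gamma, \tag{15}$$

and the same holds for $\tilde e$. Integrate (14) over $\tau\in[0,t]$, average over $\alpha$, and let $\gamma\to0$. ∎

## Appendix B. Proofs in Section IV

We first solve an auxiliary planted model. We then show that it approximates the law of a block given $W$.

### A. The Planted Model

Let $\bar d=d-p_0-p$ and fix $\epsilon>0$. For an integer $l\ge0$, put $t=\theta l/\bar d$, and let $(t,S)\in\Omega_{2\epsilon}$. All estimates are uniform for $(t,S)$ in compact subsets of $\Omega_{2\epsilon}$.

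The observations are $(\Xi_i)_{i\le l}$, a matrix $X\in\mathbb R^{\bar d\times l}$ with columns $X_i$, and $Y=(Y_1,Y_2)\in\mathbb R^{\bar d\times(K'+K)}$. Under the null law $\mathbb P_0$, they are independent, with $\Xi_i\sim P_0$, $X$ standard Gaussian, and the rows of $Y$ i.i.d. $\mathcal N(0,S)$.

The hidden variables are a uniform orthonormal frame $O\in\mathbb R^{\bar d\times K'}$ and i.i.d. bits $T_i\sim\mathrm{Bern}(\theta)$. Set $r_i=(r'_i,O^\top X_i)$ and $h_i=h(s_i,y_i,r_i)$. Let $H$ be the Euclidean projection of the matrix with rows $T_ih_i^\top$ onto the convex set $\{H:H^\top H/\bar d\preceq t\nu+\epsilon I\}$. Define

$$\Gamma=I-H^\top H/\bar d-S_{22}\succeq\epsilon I,\qquad R=(I-OO^\top)\big(XH/\sqrt{\bar d}+Y_2\big).$$

The likelihood ratio given $(O,T)$ is specified by

$$\begin{aligned}\log\mathcal L={}&\sum_{i\le l}T_i\big(\langle h_i,r_i\rangle-\tfrac12|h_i|^2\big)+\sqrt{\bar d}\,\langle O,Y_1\rangle-\tfrac{\bar d}2\operatorname{tr}S_{11}\\&-\tfrac{\bar d-K'}2\log\det\Gamma-\tfrac12\operatorname{tr}(R\Gamma^{-1}R^\top).\end{aligned} \tag{16}$$

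Write $\mathbb P_*$ for the resulting law, $\mathcal Z=\mathbb E_{O,T}\mathcal L$, and $F^{(l)}(S)=\bar d^{-1}\mathbb E_*\log\mathcal Z$. We record five properties.

**(P1) Sampling.** Given $O$, the *types* $(T_i,s_i,y_i,r_i)$ are i.i.d. By (2), they follow Definition 2 when $T_i=1$, and the null law otherwise. Write $Y=\Upsilon S^{1/2}$. The matrix $O^\top\Upsilon$ is a shifted standard Gaussian matrix. Given the types, the rows of $(X,\Upsilon)$ in the directions orthogonal to $O$ are i.i.d. $\mathcal N(0,I-\mathcal G\mathcal G^\top)$, where

$$\mathcal G=\begin{pmatrix}H/\sqrt{\bar d}\\(S^{1/2})_{\cdot2}\end{pmatrix}.$$

Indeed, $\mathcal G^\top\mathcal G=I-\Gamma$ and $(I-\mathcal G\mathcal G^\top)^{-1}=I+\mathcal G\Gamma^{-1}\mathcal G^\top$. This also verifies that $\mathcal L$ is normalized.

**(P2) Gradient.** The last two terms of (16) form a Gaussian heat kernel in $R$. The terms involving $Y_1$ and $S_{11}$ form an exponential martingale in the orthogonal directions. Hence (11) holds for $\mathcal L$ and $\mathcal Z$.

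The matrix $M$ of Lemma 1 is the posterior mean of

$$V:=\nabla_Y\log\mathcal L=\big(\sqrt{\bar d}\,O,\,-R\Gamma^{-1}\big).$$

By (P1), the rows of $R\Gamma^{-1}$ orthogonal to $O$ are conditionally Gaussian with covariance $\Gamma^{-1}-I$. Put $\kappa=2/\epsilon$. Then $V^\top V/\bar d\in\mathcal Q_\kappa$ except with exponentially small probability. By Lemma 1 and Jensen's inequality,

$$q_l(S):=2\nabla F^{(l)}(S)=\mathbb E_*[M^\top M]/\bar d$$

is monotone and belongs to $\mathcal Q_\kappa$.

**(P3) Continuity.** Consider two values of $(T,\Xi,X,Y)$ at Euclidean distance $\mathsf D$. Let $\mathsf N$ be the larger of the two values of $\sqrt{\bar d}+\|X\|+|Y|+|(r'_i)_{i\le l}|$. The function $h$ is bounded and Lipschitz, the projection is a contraction, and $\Gamma\succeq\epsilon I$. Therefore, uniformly in $O$,

$$|\log\mathcal L|\le C\mathsf N^2,\qquad|\log\mathcal L-\log\tilde{\mathcal L}|\le C\mathsf N^2\mathsf D/\sqrt{\bar d}. \tag{17}$$

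The same bounds hold for $\mathcal Z$. Every moment of $\mathsf N/\sqrt n$ is bounded under the laws considered here. Thus a coupling with $\mathbb E\mathsf D^2=o(n)$ changes these logarithms by $o(n)$ in $L^1$.

We will obtain such couplings from lists of types at distance $o(\sqrt n)$. The corresponding matrices $\mathcal G$ differ by $o(1)$. The square roots of the covariances then differ by a matrix of rank at most $2K$ and norm $o(1)$. Using the same standard Gaussian matrix in (P1) gives observations at distance $o(\sqrt n)$.

**(P4) Truncation.** By Hoeffding's inequality, the projection defining $H$ is active with exponentially small probability. Altering the model on this event changes the marginal likelihood ratio by an exponentially small amount in $L^1(\mathbb P_0)$. If the first bound in (17) is preserved, then $\mathbb E_0\Phi(\mathcal Z)$ changes by $o(1)$. This follows from Cauchy–Schwarz and

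$$|\Phi(a)-\Phi(b)|\le|a-b|\,(1+|\log a|+|\log b|).$$

**(P5) Concentration.** We have

$$\mathbb E_*\big|\log\mathcal Z-\mathbb E_*\log\mathcal Z\big|=o(n). \tag{18}$$

To prove this, fix $O$, as rotation invariance allows. Given the types, (17) and the Gaussian Poincaré inequality bound the variance by $Cn$.

Empirical measures with a finite second moment converge in mean square in the Wasserstein distance $W_2$. Two independent lists of types can therefore be permuted to have expected squared distance $o(n)$, uniformly for $l\le Cn$. Since $\mathcal Z$ is permutation invariant, (P3) shows that the two conditional means differ by $o(n)$ in $L^1$. This proves (18).

### B. The Limit of the Planted Model

**Lemma 4.** There is a monotone solution $F_\theta$ with initial value (7), and $F^{(l)}(S)\to F_\theta(t,S)$ whenever $\theta l/\bar d\to t$.

*Proof.* Integrals over $S$ below are taken over bounded convex subsets of the relevant time slice of $\Omega_{3\epsilon}$.

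*Step 1: concentration of overlaps.* Let $\operatorname{Cov}V$ be the posterior covariance of the vectorized matrix $V$. The Hessian $\nabla_Y^2\log\mathcal Z$ equals $\operatorname{Cov}V$ plus the posterior mean of $\nabla_Y^2\log\mathcal L$. The latter has squared Frobenius norm at most $Cn$. Integrating part 2 of Lemma 1 along the direction $I$ gives

$$\int\mathbb E_*|\operatorname{Cov}V|^2\,dS\le Cn .$$

Let $V,V'$ be independent posterior samples. The posterior second moments of $(V-M)^\top(V'-M)$ and $(V-M)^\top M$ are at most $C\|\operatorname{Cov}V\|$ times the posterior mean of $|V|^2$. Hence

$$\frac1n\int\mathbb E_*\Big[|(V-M)^\top(V'-M)|+|(V-M)^\top M|\Big]\,dS\to0. \tag{19}$$

Next take $0\preceq\Delta\preceq I$ and $0<\gamma\le\epsilon$, and put $e(S)=\operatorname{tr}[q_l(S+\gamma I)-q_l(S)]$. Along $S+\alpha\Delta$ with $\alpha\le\gamma$, the martingale property gives

$$\mathbb E_*|M_\alpha-M_0|^2\le\bar d\,e(S).$$

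Integrate the first equation of (12) over $[0,\gamma]$. Its stochastic integral has variance $O(n)$, and its left side concentrates by (18). It follows that

$$\mathbb E_*\big|\langle\Delta,M^\top M/\bar d-q_l(S)\rangle\big|\le C\sqrt{e(S)}+o(1)/\gamma.$$

Monotonicity and boundedness of $q_l$ give $\int e(S)\,dS\le C\gamma$. Use a finite spanning set of directions $\Delta$, let $n\to\infty$, and then let $\gamma\to0$. Uniformly in $l$, we obtain

$$\int\mathbb E_*\big|M^\top M/\bar d-q_l(S)\big|\,dS\to0. \tag{20}$$

*Step 2: adding one sample.* Append to the model an independent type, with bit $T$ and vector $h$. Draw the component of the new column $X_+$ orthogonal to $O$ from the Gaussian law with

$$\text{mean }\ TV_2h/\sqrt{\bar d}\qquad\text{and covariance }\ \big(1-Th^\top\Gamma^{-1}h/\bar d\big)I,$$

where $V_2=-R\Gamma^{-1}$. By Gaussian conditioning in (P1), this is the model with $l+1$ samples unless a projection is active. By (P4) and the chain rule,

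$$\bar d\,\big(F^{(l+1)}-F^{(l)}\big)=\mathbb E_*\,\mathbb E_+\Phi(\bar\Lambda)+o(1). \tag{21}$$

Here $\mathbb E_+$ averages over the new sample under the null law, and $\bar\Lambda$ is the posterior mean of its likelihood ratio. Given the earlier hidden variables, the new sample has KL divergence at most $C(1+|V|^2/n)$ from the null law. In particular, (21) is bounded.

We may restrict the posterior to $V^\top V/\bar d\in\mathcal Q_\kappa$. The removed mass has exponentially small expectation. The KL divergence of a two-component mixture differs from the average divergence by at most the entropy of the weights. The restriction therefore changes (19)–(21) by $o(1)$.

On this set, the likelihood ratios are bounded in $L^2$. Replacing the variance $1-O(1/n)$ by $1$ changes them by $o(1)$ in $L^2$. They become

$$\Lambda_V=1-\theta+\theta\exp\Big(\langle h,r+z\rangle-\tfrac12|h|^2-\tfrac1{2\bar d}|V_2h|^2\Big),\qquad(r'',z)=V^\top X_+/\sqrt{\bar d}.$$

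Put $Q=M^\top M/\bar d\in\mathcal Q_\kappa$ and $\Lambda^\circ=1-\theta+\theta\lambda_Q(\Xi_+,M^\top X_+/\sqrt{\bar d})$. Then $\mathbb E_+\Phi(\Lambda^\circ)=\theta\psi(Q)$. The squared $L^2$ distance between $\Lambda^\circ$ and the posterior mean of $\Lambda_V$ is the posterior average of

$$\mathbb E_+\big[(\Lambda_V-\Lambda^\circ)(\Lambda_{V'}-\Lambda^\circ)\big].$$

This is a continuous function of the Gram matrix of $(V,V',M)/\sqrt{\bar d}$, which ranges over a compact set. It vanishes when $V-M$, $V'-M$ and $M$ are mutually orthogonal. Indeed, in that case $\Lambda_V$ and $\Lambda_{V'}$ are independent given $(\Xi_+,M^\top X_+)$, and each has conditional mean $\Lambda^\circ$ by (5).

The functional $\mathbb E_+\Phi$ is uniformly continuous on $L^2$-bounded sets of nonnegative functions. Thus (19)–(21) give, uniformly in $l$,

$$\int\big|\bar d\,(F^{(l+1)}-F^{(l)})-\theta\psi(q_l)\big|\,dS\to0. \tag{22}$$

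*Step 3: the initial value.* Let $l=0$ and $S\succ0$. By (P1), $Y^\top Y/\bar d\to S+SJS$ under $\mathbb P_*$. By rotation invariance and (17), the functions $\bar d^{-1}\log\mathcal Z$ are locally equicontinuous functions of $Y^\top Y/\bar d$.

Let $\mathcal E$ be the event that $Y^\top Y/\bar d$ lies in a small ball around $S+SJS$. Since $\mathbb E_0[\mathcal Z;\mathcal E]\to1$, the value $F^{(0)}(S)$ differs from $-\bar d^{-1}\log\mathbb P_0(\mathcal E)$ by an amount that vanishes as $n\to\infty$ and the ball shrinks. Cramér's theorem now gives

$$F^{(0)}(S)\to D_{\rm KL}\big(\mathcal N(0,S+SJS)\,\|\,\mathcal N(0,S)\big)=F^0(S).$$

The gradient bound in (P2) extends this to singular $S$.

*Step 4: passing to the limit.* Interpolate $F^{(l)}$ linearly in $t=\theta l/\bar d$. By (P2) and (21), these functions are locally equi-Lipschitz. By (P4), their limits do not depend on $\epsilon$. Every subsequence therefore has a further subsequence converging to a function $F$ on $\Omega$.

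Each $F^{(l)}$ is convex along semidefinite directions. Hence $q_l\to2\nabla_SF$ at the interior points where that gradient exists. The limit gradient is monotone and satisfies the bounds in (P2). Summing (22) shows that (6) holds almost everywhere. So $F$ is a monotone solution with initial value $F^0$. Lemma 3 shows that it is unique, and the full sequence converges. ∎

### C. The Training Trajectory

In this subsection, $r$ and $h$ are written in the original basis of Definition 2.

Let $\bar X=(x_1,\dots,x_n,\xi_1,\dots,\xi_K)$, and write (1) as $A_j=\bar X\bar g_j/n$. The first $n$ entries of $\bar g_j$ are the values $\hat G_{ij}$ of $g_j$. Its only other nonzero entry is $\sqrt n\,\sigma_{j,n}$, in position $n+j$.

Apply Gram–Schmidt to $(\bar g_j)$ to obtain $(v_j)$, and to $((I-\Theta\Theta^\top)A_j)$ to obtain $(e_j)$. Set

$$\hat r_i=(x_i^\top e_j)_{j\le K},\qquad\hat h_i=\sqrt d\,(v_{j,i})_{j\le K},\qquad\mathsf B_n=(e_j^\top A_{j'})_{j,j'\le K}.$$

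**Lemma 5.** There are i.i.d. copies $(s_i,y_i,G_i,r_i,h_i)$ of the limiting sample, with the same $(s_i,y_i)$ as the data, such that

$$|\mathsf B_n-\mathsf B|+\frac1n\sum_{i=1}^n\big(|\hat G_i-G_i|^2+|\hat r_i-r_i|^2+|\hat h_i-h_i|^2\big)$$

exceeds any fixed positive number with exponentially small probability. Given these variables and $\mathbf A$, the rows of $(x_1,\dots,x_n)$ in the directions orthogonal to $\Theta$ and $\mathbf A$ are i.i.d. $\mathcal N(0,I-\hat H\hat H^\top/d)$. Here $\hat H$ has rows $\hat h_i^\top$.

*Proof.* Let $\mathsf P_j$ project onto the orthogonal complement of $\Theta,e_1,\dots,e_j$. Let $\Pi_j$ project onto that of $v_1,\dots,v_j$. Let $\mathcal F_j$ be generated by the labels, $\Theta^\top\bar X$, and the pairs $(e_{j'},\bar X^\top e_{j'})$ for $j'\le j$.

We claim that, given $\mathcal F_j$, the matrix $\mathsf P_j\bar X$ has the law of $\mathsf P_j\tilde X\Pi_j$, with $\tilde X$ standard Gaussian. This is clear for $j=0$. Suppose that it holds for $j-1$.

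The vector $v_j$ is $\mathcal F_{j-1}$-measurable. Hence $\mathsf P_{j-1}\bar Xv_j$ is a standard Gaussian vector in the range of $\mathsf P_{j-1}$. It equals $\chi_je_j$, where $\chi_j$ is its norm. It is independent of $\mathsf P_{j-1}\bar X\Pi_j$. Revealing the row of the latter matrix along $e_j$ proves the claim for $j$ and gives

$$\bar X^\top e_j=\chi_jv_j+\Pi_j\zeta_j,\qquad\zeta_j\sim\mathcal N(0,I_{n+K})\ \text{independent of the past}. \tag{23}$$

The claim for $j=K$ is the last assertion of the lemma.

Run Definition 2 on $(s_i,y_i,(\zeta_{j,i})_j)$ for each $i\le n$. We compare the two constructions by induction on $j$.

Suppose that the earlier pre-activations are close in empirical mean square. Then so are $\hat G_{ij}$ and $G_{ij}$, because $g_j$ is Lipschitz. The Gram matrix of $\bar g_1/\sqrt n,\dots,\bar g_j/\sqrt n$ therefore tends to the corresponding block of $\Sigma$. Continuity of the Cholesky factor shows that $\hat h_{ij}$ is close to $h_{ij}$.

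Next, $\chi_j/\sqrt d\to1$, and $|(I-\Pi_j)\zeta_j|^2$ is chi-squared with $j$ degrees of freedom. Thus (23) shows that $\hat r_{ij}$ is close to $r_{ij}$. Taking inner products with $\bar g_j/n$ gives, for $j'\le j$,

$$e_{j'}^\top A_j\to\sqrt\delta\,\mathsf L_{jj'}+\mathbb E[\zeta_{j'}G_j],\qquad\Theta^\top A_j\to\mathbb E[sG_j].$$

Hence $x_i^\top A_j$ is close to $u_{ij}$, which completes the induction. Only finitely many averages of i.i.d. subexponential variables were used. Bernstein's inequality gives the probability estimate. ∎

**Lemma 6.** Let $Z_B$ be a fixed subset of $n_0$ training samples, with $n_0/n\to1/k$ and $t_*\nu\prec I$. Then

$$I(\mathbf A;Z_B)\le-\frac d2\log\det(I-t_*\nu)+o(n).$$

*Proof.* Write $\operatorname{Ent}$ for differential entropy, and let $d_j=\operatorname{rank}\mathsf P_{j-1}$. By the preceding proof, $\mathbb E|\mathsf P_{j-1}A_j|^2=d_j(\mathsf L_{jj}^2+o(1))/n$. The remaining finitely many coordinates of $A_j$ have bounded second moments. The Gaussian maximum-entropy bound gives

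$$\operatorname{Ent}(A_j|A_{<j})\le\frac{d_j}2\log\frac{2\pi e\,\mathsf L_{jj}^2}n+o(n).$$

For a lower bound given $Z_B$, first consider $(I-\mathsf P_{j-1})A_j$. It contains independent Gaussian noise of variance $\sigma_{j,n}^2/n$, so its conditional entropy is at least $-C\log n$.

For the other component, condition additionally on $\mathcal F_{j-1}$, which determines the first component. The coordinates of $\mathsf P_{j-1}A_j$ are then independent Gaussian variables of variance $\rho_{j,n}/n$. Here $n\rho_{j,n}$ is the squared distance of $\bar g_j$ from the span of $\bar g_1,\dots,\bar g_{j-1}$, after the entries in $B$ are deleted.

By Lemma 5, $\rho_{j,n}$ converges to the square $\rho_j$ of the $j$th Cholesky diagonal entry of $\Sigma-\mathbb E[GG^\top]/k$. Fixed deviations have exponentially small probability, and $n^{-2C_0}\le\rho_{j,n}\le C$. Hence $\mathbb E\log\rho_{j,n}\to\log\rho_j$, and

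$$\operatorname{Ent}(A_j|A_{<j},Z_B)\ge\frac{d_j}2\log\frac{2\pi e\,\rho_j}n-o(n).$$

Subtract and sum over $j$, using $\prod_j(\rho_j/\mathsf L_{jj}^2)=\det(I-t_*\nu)$. ∎

### D. Proof of Theorem 2

Existence and uniqueness follow from Lemmas 3 and 4. Consider any block $\hat Z$ of $N$ supersamples containing $n_0$ uniformly placed training samples, where $n_0/n\to1/k$ and $n_0/N\to\theta\in(0,1]$. We prove that

$$\frac1d\,I(W;\hat Z)\to F_\theta(t_*,0). \tag{24}$$

The case $N=n_0$ is the first limit in (8), and (4) then gives the second. The hypotheses ensure that $t_*\nu\prec I$.

*Coordinates.* Define $\mathsf O_n$ from $\mathsf B_n$ as $\mathsf O$ was defined from $\mathsf B$. Choose its last $K'$ columns measurably and continuously at $\mathsf B$. The first $p$ columns of $(e_1,\dots,e_K)\mathsf O_n$ are a function of $W$. Call the remaining columns $O$.

The learner is equivariant under rotations fixing $\Theta$. Given $W$, the frame $O$ is therefore uniform in the orthogonal complement of $\Theta$ and $W$. Identify that space with $\mathbb R^{\bar d}$, and write each supersample as $(\Xi_i,X_i)$. A sample independent of $W$ then has the null law.

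*Coupling.* Consider the planted model with $l=N$ and $S=0$. By rotation invariance, we may compare it with the true block in coordinates in which $O$ is fixed.

Couple the true membership vector with i.i.d. Bernoulli bits so that they differ in $o(n)$ places in expectation. Where both bits equal one, use the types from Lemma 5, rotated by $\mathsf O^\top$. Where both equal zero, use the same null type. Elsewhere, draw fresh types.

Lemma 5 and the covariance coupling in (P3) give $\mathbb E\mathsf D^2=o(n)$. Writing $\mathbb E$ for expectation under the true law, we obtain

$$\mathbb E\log\mathcal Z=\mathbb E_*\log\mathcal Z+o(n),\qquad\mathbb E\log\mathcal L=\mathbb E_*\log\mathcal L+o(n). \tag{25}$$

In Definition 2, $\mathbb E\langle h,\zeta\rangle=0$. The first sum in (16) therefore has planted mean $\frac d2\operatorname{tr}(t_*\nu)+o(n)$. By (P1), the last term has the opposite mean up to $o(n)$. Thus

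$$\mathbb E_*\log\mathcal L=-\frac d2\log\det(I-t_*\nu)+o(n). \tag{26}$$

*Relative entropy.* Let $\mathbb P$ be the true law of $(\mathbf A,T,\hat Z)$. Let $\mathbb Q$ have the same marginal for $\mathbf A$, independent Bernoulli memberships, and conditional likelihood ratio $\mathcal L$ for $\hat Z$.

Under $\mathbb P$, the variables $\mathbf A$ and $T$ are independent. The divergence between the two membership laws is $o(n)$. Lemma 6, (25) and (26) therefore yield

$$0\le D_{\rm KL}(\mathbb P\|\mathbb Q)=o(n)+I(\mathbf A;Z_B)-\mathbb E\log\mathcal L\le o(n).$$

Under $\mathbb Q$, the likelihood ratio of $\hat Z$ given $W$ is $\mathcal Z$. Applying data processing to the pair $(W,\hat Z)$ gives

$$0\le I(W;\hat Z)-\mathbb E\log\mathcal Z\le D_{\rm KL}(\mathbb P\|\mathbb Q)=o(n).$$

Together with (25) and Lemma 4, this proves (24). ∎

### E. Proof of Proposition 1

Write $F=F_\theta$. Take $S\succ0$ at which $F(t,\cdot)$ is differentiable, and put $Q=2\nabla_SF(t,S)$. Run the construction in Lemma 3 with $\tilde F=F$, so that $\mathsf b=2\nabla\psi(q)$.

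Let $\Delta$ be a small semidefinite matrix of either sign. Estimate (15) also holds along the translated curves $S_\alpha+\Delta$. Along a sequence $\gamma\to0$, we can therefore choose $\alpha\to0$ so that the integrated errors vanish for a countable dense set of such $\Delta$, including zero. After passing to a subsequence, the curves $S_\alpha$ converge uniformly to a curve $S(\tau)$.

Let $q$ and $q'$ be twice the smoothed gradients at $S_\alpha$ and $S_\alpha+\Delta$. Up to the errors in (13),

$$\frac d{d\tau}\big[F^\gamma(\tau,S_\alpha+\Delta)-F^\gamma(\tau,S_\alpha)\big]=\psi(q')-\psi(q)-\langle\nabla\psi(q),q'-q\rangle .$$

The right side is nonnegative, since $q$ and $q'$ are comparable and $\nabla\psi$ is monotone. Hence, for $\tau\le t$,

$$F(\tau,S(\tau)+\Delta)-F(\tau,S(\tau))\le F(t,S+\Delta)-F(t,S)=\tfrac12\langle Q,\Delta\rangle+o(|\Delta|).$$

The function $F(\tau,\cdot)$ is convex along semidefinite directions, and the inequality holds for both signs. Its derivative at $S(\tau)$ in each such direction is therefore $\frac12\langle Q,\Delta\rangle$. Convergence of derivatives of convex functions gives $q(\tau,S_\alpha(\tau))\to Q$.

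It follows that $S(0)=S+2t\nabla\psi(Q)$ and $Q=2\nabla F^0(S(0))$. Integrating along the curve gives

$$F(t,S)=F^0(S(0))+t\big[\psi(Q)-\langle Q,\nabla\psi(Q)\rangle\big]. \tag{27}$$

Let $S\to0$, and pass to a convergent subsequence of $Q\in\mathcal Q_\kappa$. Since $2\nabla F^0(S')=J-(J+S')^{-1}$, we obtain (10). For $Q=2\nabla F^0(S')$, a direct calculation gives

$$F^0(S')-\tfrac12\langle S',Q\rangle=\tfrac12\operatorname{tr}(JQ)+\tfrac12\log\det(I-JQ).$$

Substituting this into (27) proves (9). ∎

### F. Proof of Corollary 1

Here $J=-I$. For any $Q\succeq0$, the function $\frac12\langle Q,S\rangle+t\psi(Q)$ is a monotone solution. Lemma 3 gives

$$F_\theta(t,0)\ge t\psi(Q)+\inf_{0\preceq S\prec I}\big[F^0(S)-\tfrac12\langle Q,S\rangle\big]=t\psi(Q)+\tfrac12\log\det(I+Q)-\tfrac12\operatorname{tr}Q.$$

By Proposition 1, equality holds for some $Q$.

For $\theta=1$, definition (5) gives $\psi_1(Q)=\frac12\langle\nu,I+Q\rangle$. The maximum is attained at $I+Q=(I-t\nu)^{-1}$, which proves the second formula. ∎

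## Appendix C. Proofs in Section V

*Proof of Corollary 2.* For small $t$, the matrix in Proposition 1 lies in a fixed $\mathcal Q_\kappa$. Equation (10) then gives $Q=O(t)$. Since $F^0(S)=\frac14\operatorname{tr}[(JS)^2]+O(|S|^3)$, equation (27) yields

$$F_\theta(t,0)=t\psi_\theta(0)+t^2\beta_\theta+O(t^3). \tag{28}$$

By (5), $\theta\psi_\theta(0)=D_{\rm KL}(P_\theta\|P_0)$. Hence $\theta(\psi_1(0)-\psi_\theta(0))=\mathrm{JS}_\theta$. Combining this with (8) and (28) proves the expansion in $k$.

Now let $\hat Z_1$ be a training sample with probability $\theta_n\to\theta\in(0,1]$, and a test sample otherwise. By convexity of the KL divergence, $I(W;\hat Z_1)$ is nondecreasing in this probability. Choose a block with $n_0=\lfloor n/k\rfloor$ and $N=\lfloor n_0/\theta_n\rfloor$. Its supersamples are independent, so

$$N\,I(W;\hat Z_1)\le I(W;\hat Z).$$

Apply (24), and then let $k\to\infty$ using (28). This gives

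$$\limsup_{n\to\infty}I(W;\hat Z_1)\le D_{\rm KL}(P_\theta\|P_0).$$

By Lemma 5 and exchangeability, the statistic $\Xi_1$ converges in law to $P_\theta$. Under the product of the marginals of $W$ and $\hat Z_1$, it has law $P_0$. Data processing and lower semicontinuity give the matching lower bound.

Taking $\theta_n=1$ proves the limit of $I(W;Z_1)$. The remaining limit follows from

$$I(W;T_1|\hat Z_1)=\theta_n\,I(W;Z_1)-I(W;\hat Z_1).\qquad∎$$
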